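# Sharp Thresholds for Label-Preserving Optimal Transport under Bounded Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a domain shift must be for optimal transport (OT) to preserve every class label in the worst case. Consider the cost $\|x-y\|^p$ on $\mathbb R^d$, with $d\ge2$ and equal class proportions in the two domains. Suppose that classes have diameter at most $R$, are separated by a gap $\gamma$, and are shifted by at most $\delta\le\gamma/3$ in $W_\infty$. Up to constants depending on $p$ and $d$, the largest $R$ that guarantees label preservation is $\gamma$ if $p<d$, $\gamma\log(\gamma/\delta)$ if $p=d$, and $\gamma(\gamma/\delta)^{p/d-1}$ if $p>d$. Beyond this threshold, the worst-case error has order $(\delta/\gamma)^p$. For classes that are mixtures of uniform measures on convex bodies of total diameter $R$, the condition $\gamma^p>C_p\,\delta^{p-1}R\log(2d)$ suffices.

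We also prove a stability theorem for quadratic OT between arbitrary measures in a disc of radius $R$. A pseudo-label whose OT score exceeds $CR^2/\log^2(R/\delta)$ survives every $\delta$-perturbation of both domains. This rate is optimal. In dimension three and higher, no such threshold tends to zero with $\delta$ uniformly over all measures.

## 1 Introduction

In unsupervised domain adaptation, labels are available only in a source domain, while predictions are needed in a shifted target domain. A standard approach aligns the two feature distributions by optimal transport and carries the labels along the transport plan (Courty et al., 2017). The plan is computed without target labels, so it may join different classes. Wasserstein generalization bounds account for this through a joint-error term, which they do not control (Redko et al., 2017).

Zhang, Liu and Cloninger (2025) asked which shifts allow the alignment to preserve labels. They introduced the *OT score* as a measure of confidence in a transported label, and proved the following sufficient condition.

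**Earlier result (informal; Zhang et al., 2025).** *For two bounded classes and the Euclidean cost, OT preserves labels if the two cross-class distances together exceed the sum of the four class diameters and the two same-class distances.*

This condition needs a gap as large as the classes themselves, however small the shift is. With no shift at all, any positive gap is enough. One would therefore expect a much better condition for small shifts.

**Question: For classes of a given diameter and gap, how small must the shift be for OT to preserve all labels? How large must an OT score be to certify its label against small perturbations of the data?**

We answer the first question for every power cost and the second for the quadratic cost. For arbitrary class distributions, there is a transition at $p=d$. When $R/\gamma$ exceeds a constant, Theorem 1 gives the following picture.

| Cost exponent | Largest shift that is always safe |
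|---|---|
| $p<d$ | $0$ |
| $p=d$ | $\gamma\exp(-\Theta(R/\gamma))$ |
| $p>d$ | $\Theta\big(\gamma(\gamma/R)^{d/(p-d)}\big)$ |

The obstruction is a class that winds through space and slides slightly along itself. Undoing the many small steps can cost more than one jump across the gap. We show that the worst case is governed by a packing problem: how small can the diameter of $n$ points be if $\|x_i-x_j\|^p\ge|i-j|$ for all $i,j$? The main step is the critical case $p=d$, where the answer has order $n^{1/d}\log n$. Appendix A compares our results with earlier work.

**Contributions:**

- We find the distribution-free threshold for label preservation, and the worst-case error beyond it, up to constants. This covers all $p\ge1$ and $d\ge2$, for bounded shifts and equal class proportions (Theorem 1).
- For classes made of uniform convex clusters, we obtain a threshold that is sharp up to a factor $C_p\log d$ (Theorem 2). For $p=2$, both guarantees extend to shifts that include a large bi-Lipschitz convex gradient map (Corollary 1).
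- For the quadratic cost, we prove a sharp perturbation bound for OT between arbitrary bounded planar measures. It turns the OT score into a robustness certificate, and we show that it has no distribution-free analogue for $d\ge3$ (Theorem 3).

**Notation.** Throughout, $d\ge2$, $1\le p<\infty$, and $\|\cdot\|$ is the Euclidean norm. Measures are compactly supported probability measures. We write $|A|$ for Lebesgue measure, and $A^r$ for the Minkowski sum of $A$ and the closed ball of radius $r$. The positive constants $c,C$ depend only on $p$ and $d$ and may change between lines.

## 2 Optimal Transport and Domain Adaptation

We first describe the adaptation problem and then recall the facts about duality that we use.

### 2.1 Domain Adaptation

The source and target distributions are finite mixtures
$$\mu=\sum_k\pi_k\mu_k,\qquad \nu=\sum_k\pi_k\nu_k,$$
with the same class proportions $\pi_k>0$. They have *gap $\gamma$* if
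$$\operatorname{dist}(\operatorname{supp}\mu_k,\operatorname{supp}\nu_l)\ge\gamma\qquad\text{for all }k\ne l.$$
They form a *$(\delta,\gamma,R)$-problem* if, in addition, every class satisfies
$$W_\infty(\mu_k,\nu_k)\le\delta,\qquad \operatorname{diam}(\operatorname{supp}\mu_k)\le R.$$
The first inequality means that some coupling of $\mu_k$ and $\nu_k$ moves no point farther than $\delta$. In our results the gap exceeds the shift, so the class supports within each domain are disjoint.

The *error* of a coupling is the mass it gives to $\bigcup_{k\ne l}\operatorname{supp}\mu_k\times\operatorname{supp}\nu_l$. The coupling *preserves labels* if its error is zero.

### 2.2 Optimal Transport

#### 2.2.1 Duality

For a continuous cost $\mathsf c$, an optimal plan minimizes $\int\mathsf c\,dP$ over couplings $P$ of $\mu$ and $\nu$. Unless stated otherwise, $\mathsf c(x,y)=\|x-y\|^p$.

Continuous functions $\varphi$ on $\operatorname{supp}\mu$ and $\psi$ on $\operatorname{supp}\nu$ are *feasible* if their *slack*
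$$s(x,y)=\mathsf c(x,y)+\varphi(x)-\psi(y)$$
is nonnegative. By Kantorovich duality, the optimal cost equals the maximum of $\int\psi\,d\nu-\int\varphi\,d\mu$ over feasible pairs, and the maximum is attained (Santambrogio, 2015, Chapter 1). Maximizers are called *optimal potentials*. Their slack vanishes almost surely under every optimal plan.

#### 2.2.2 The OT Score

Given optimal potentials, the OT score of a target point $y$ with pseudo-label $k$ is
$$g(y)=\min_{l\ne k}\ \min_{x\in\operatorname{supp}\mu_l}s(x,y)\;-\min_{x\in\operatorname{supp}\mu_k}s(x,y).$$
For a discrete source, this is the semi-discrete margin of Zhang et al. (2025), with dual weights $-\varphi$. Since $s\ge0$,
$$s(x,y)\ge g(y)\quad\text{for every source point $x$ outside class $k$.}\tag{1}$$

## 3 Theoretical Analysis

The results of this section hold for any number of classes and any common class proportions. All proofs are in Appendix B.

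### 3.1 Sharp Conditions for Correct Classification

Define the critical diameter
$$R_*(\gamma,\delta)=\begin{cases}\gamma,&p<d,\\ \gamma\log(\gamma/\delta),&p=d,\\ \gamma\,(\gamma/\delta)^{p/d-1},&p>d.\end{cases}$$

**Theorem 1.** *Let $\gamma\ge3\delta>0$.*

*(a) If $R\le cR_*(\gamma,\delta)$, then every optimal plan of every $(\delta,\gamma,R)$-problem preserves labels.*

*(b) If $R\ge CR_*(\gamma,\delta)$, then there is a $(\delta,\gamma,R)$-problem with two classes and finite supports in which every optimal plan has error at least $c(\delta/\gamma)^p$.*

The optimal cost is at most $\delta^p$, so the error never exceeds $(\delta/\gamma)^p$. Across the threshold, the worst-case error therefore passes from exactly zero to the largest order that this bound allows.

The proof reduces label preservation to the following geometric notion.

**Definition.** A sequence $x_1,\dots,x_n$ is *$\delta$-spread* if $\|x_i-x_j\|^p\ge\delta^p|i-j|$ for all $i,j$.

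**Lemma 1 (Active levels).** *Let $\mathsf c$ be continuous with $0\le\mathsf c(x,y)\le\|x-y\|^p$. Given two measures $\mu,\nu$ and optimal potentials $\varphi,\psi$, define*
$$\mathcal T=\{t\in\mathbb R:\ \mu(\varphi\le t)>\nu(\psi\le t)\}.$$

*(i) There are optimal potentials with values in $[0,|\mathcal T|]$.*

*(ii) If $W_\infty(\mu,\nu)\le\delta$, then $\operatorname{supp}\mu$ contains a $\delta$-spread sequence of length at least $|\mathcal T|/(2\delta)^p$.*

*(iii) Consider mixtures with disjoint class supports in each domain, and let $\mathcal T_k$ be such a set for $(\mu_k,\nu_k)$. If $\mathsf c>\max_k|\mathcal T_k|$ on all cross-class pairs, then every optimal plan preserves labels.*

For $n>1$, put
$$\Lambda(n)=\begin{cases}n^{1/p},&p<d,\\ n^{1/d}\log n,&p=d,\\ n^{1/d},&p>d.\end{cases}$$

**Lemma 2 (Packing).** *A $1$-spread sequence of length $n\ge2$ in $\mathbb R^d$ has diameter at least $c\Lambda(n)$. If $p=d$ and the diameter is at most $L$, where $L\ge2$, then $n\le C(L/\log L)^d$.*

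The next lemma provides the matching examples.

**Lemma 3 (Chains).** *For every $H\ge3$, there is a self-avoiding path $z_0,\dots,z_n$ with unit steps in $\{z\in\mathbb Z^d:z^{(1)}\ge0\}$ that has the following properties.*

- *Both endpoints satisfy $z^{(1)}=0$.*
- *Its length is $n\le CH$, and its diameter is at most $C\Lambda(H)$.*
- *Some function $\tau$ on the path satisfies $|\tau(z)-\tau(z')|\le\|z-z'\|^p$ for all $z,z'$, and $\tau(z_n)-\tau(z_0)>H$.*

**Remark (Intrinsic dimension).** Theorem 1(a) holds in any ambient dimension if each source class lies in the image of $[0,R]^d$ under a $1$-Lipschitz map. Indeed, preimages of a spread sequence form a spread sequence.

**Remark (Maximal displacement).** Let $\mu,\nu$ be any measures with $\operatorname{diam}(\operatorname{supp}\mu)\le R$ and $W_\infty(\mu,\nu)\le\delta\le R/2$. On an optimal plan, $\|x-y\|^p=\psi(y)-\varphi(x)$. Lemmas 1 and 2 therefore bound every displacement by $CR/\log(R/\delta)$ if $p=d$, and by $C\delta^{1-d/p}R^{d/p}$ if $p>d$.

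### 3.2 Classes Made of Convex Clusters

The examples in Theorem 1 exploit the shape of the classes. For classes built from convex pieces, the dimension disappears from the exponents.

**Theorem 2.** *Let the mixtures have gap $\gamma\ge3\delta$. Suppose that each class is a finite mixture*
$$\mu_k=\sum_i\omega_{ki}\mu_{ki},\qquad \nu_k=\sum_i\omega_{ki}\nu_{ki}.$$
*Assume that $\mu_{ki}$ and $\nu_{ki}$ are both within $W_\infty$-distance $\delta$ of the uniform measure on one convex body of diameter at most $R_{ki}$. Assume also that $R_{ki}\ge\delta$ and $\sum_iR_{ki}\le R$.*

*(a) Every optimal plan preserves labels if*
$$\gamma^p>4\cdot3^p\,\delta^{p-1}R\log(2d).$$

*(b) If $\gamma^p<2^{-p-1}\delta^{p-1}R$, there is such a problem, with two classes that are uniform on boxes, in which no optimal plan preserves labels.*

For the quadratic cost, the required gap is thus $\sqrt{\delta R}$, up to a factor $O(\sqrt{\log d})$. For the Euclidean cost, a gap of order $R$ is needed even for boxes and arbitrarily small shifts. The condition of Zhang et al. (2025) therefore has the optimal order for that cost.

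The small perturbation may also be followed by a large structured shift.

**Corollary 1.** *Let $p=2$. Let $\Phi:\mathbb R^d\to\mathbb R$ be continuously differentiable, and suppose that for some $b>0$ and $\kappa\ge1$,*
$$\frac b\kappa\|x-y\|^2\le\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\le b\|x-y\|^2\qquad\text{for all }x,y.$$
*Suppose that $\mu,\nu$ are as in Theorem 1(a) or Theorem 2(a), and that the numerical conditions there hold with $\gamma/\sqrt\kappa$ in place of $\gamma$. Then every optimal plan from $\mu$ to $(\nabla\Phi)_\#\nu$ preserves labels.*

## 4 OT Score Certificates

We now drop all assumptions on the classes and on the size of the shift. Start from an arbitrary transport problem, move every source and target point by at most $\delta$, and solve the problem again. The next theorem bounds the *original* slack of every pair matched by the *new* plan.

**Theorem 3.** *Let $p=2$ and $R\ge2\delta>0$. Let $\mu,\nu$ be arbitrary measures on a ball $B_R\subset\mathbb R^d$ of radius $R$, and let $s$ be the slack of any optimal potentials. Let $X,Y,X',Y'$ be random points of $B_R$ such that*
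$$X\sim\mu,\qquad Y\sim\nu,\qquad\|X-X'\|\le\delta,\qquad\|Y-Y'\|\le\delta,$$
*and $(X',Y')$ is an optimal coupling of its marginals.*

*(a) If $d=2$, then almost surely*
$$s(X,Y)\le\frac{CR^2}{\log^2(R/\delta)}.$$

*(b) In any dimension, if $\mu$ consists of $K$ atoms and $X'$ is a function of $X$, then almost surely $s(X,Y)\le8(2K+1)R\delta$.*

*(c) If $R/\delta\ge C$, there is a two-class example in which every target point has OT score at least*
$$\frac{cR^2}{\log^2(R/\delta)}\quad(d=2),\qquad cR^2\quad(d\ge3).$$
*After a $\delta$-perturbation of the target in this example, every optimal plan changes some pseudo-label.*

By (1), a target point whose score exceeds the bound in (a) or (b) almost surely keeps its pseudo-label. Checking this condition requires no target labels. Part (a) is uniform in the number of points, their weights and their positions. Part (b) covers a source represented by $K$ prototypes. Part (c) shows that (a) is sharp, and that some restriction on the measures is necessary when $d\ge3$.

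## 5 Conclusion and Future Work

For bounded shifts and equal class proportions, we have determined the worst-case threshold for label-preserving OT up to constants. For arbitrary classes, a small shift compensates for a narrow gap exactly when $p\ge d$. For uniform convex clusters, it does so for every $p>1$.

We do not know whether the factor $\log(2d)$ in Theorem 2 is optimal, and we have not optimized the dependence of the other constants on $p$ and $d$. Unequal class proportions force mass to cross between classes, so they would require an unbalanced formulation.

## Appendix A: Related Works

**Label preservation.** Zhang et al. (2025) is the closest work. Courty et al. (2017) prove exact recovery under a positive definite affine shift with no perturbation. Corollary 1 allows a nonlinear shift and a perturbation, and recovers labels rather than individual correspondences. Rakotomamonjy et al. (2020) study matchings of whole class-conditional distributions. Rahbar et al. (2019) obtain class recovery by adding a regularizer.

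**Displacement and stability estimates.** Bouchitté et al. (2007) bound the largest displacement when the source density is bounded below on a convex domain. Jylhä and Rajala (2016) study which fixed measures admit such bounds. They identify the importance of comparing a chain of short steps with a single jump, which is also the mechanism of our examples.

Large-scale regularity theory treats measures close to a uniform density (Goldman et al., 2019, 2026). The stability theorems of Delalande and Mérigot (2021), OpenAI (2026), Ruan (2026) and Wang and Wang (2026) give $L^2$ estimates for a source with a regular or log-concave density. In contrast, Theorems 1(a) and 3(a) control almost every matched pair, with constants that are uniform over all measures of the stated size.

**Critical values and space-filling curves.** The transition at $p=d$ parallels the smoothness threshold in the Morse–Sard theorem and the counterexample of Whitney (1935). Besicovitch and Schoenberg (1961) show that no planar arc satisfies $\|f(t)-f(t')\|^2\ge|t-t'|$. The critical case of Lemma 2 is a sharp finite version of this obstruction in every dimension $d\ge2$. Covering estimates of the type in Yomdin (1983) correspond to the volume bound $n^{1/d}$, which would give no decay in Theorem 3(a). Pavlica and Zajíček (2006) prove a qualitative Morse–Sard theorem for differences of convex functions in the plane.

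Several of our tools are classical. Lemma 3 opens gaps in a space-filling curve, as in Osgood (1903), and starts from a multidimensional Hilbert curve (Alber and Niedermeier, 2000). Theorem 2 uses a discrete form of the isoperimetric level-set method (Talenti, 1976). The midpoint coordinates in Theorem 3 are those of Minty (1962).

## Appendix B: Proofs

We repeatedly use the following fact.

**(P)** *For $h>0$, a bounded Borel set $\mathcal T\subset\mathbb R$ contains points $t_1<\dots<t_n$ with $t_{j+1}-t_j\ge h$ and $n\ge|\mathcal T|/h$.*

It follows from $\int_0^h\#\big(\mathcal T\cap(u+h\mathbb Z)\big)\,du=|\mathcal T|$.

### Proof of Lemma 1

(i) Under an optimal plan, $\psi(y)-\varphi(x)=\mathsf c(x,y)\ge0$ almost surely. Hence
$$\Delta(t):=\mu(\varphi\le t)-\nu(\psi\le t)\ge0\qquad\text{for all }t,$$
and $\Delta$ vanishes outside the bounded Borel set $\mathcal T$.

Put $\theta(u)=|\mathcal T\cap(-\infty,u)|$. This function is nondecreasing and $1$-Lipschitz, so
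$$\theta(\psi(y))-\theta(\varphi(x))\le\max\{\psi(y)-\varphi(x),0\}\le\mathsf c(x,y).$$
Thus $(\theta\circ\varphi,\theta\circ\psi)$ is feasible. By Fubini's theorem, its dual value is
$$\int_{\mathcal T}\Delta(t)\,dt=\int_{\mathbb R}\Delta(t)\,dt=\int\psi\,d\nu-\int\varphi\,d\mu.$$
The pair is therefore optimal, and its values lie in $[0,|\mathcal T|]$.

(ii) Take a coupling that moves points by at most $\delta$. For $t\in\mathcal T$, it gives mass at least $\Delta(t)>0$ to $\{\varphi(x)\le t<\psi(y)\}$. So there are points $x_t,y_t$ in the respective supports with
$$\|x_t-y_t\|\le\delta,\qquad\varphi(x_t)\le t<\psi(y_t).$$
For $t'<t$ in $\mathcal T$, feasibility gives
$$t-t'<\psi(y_t)-\varphi(x_{t'})\le(\|x_t-x_{t'}\|+\delta)^p.$$
Apply (P) with $h=(2\delta)^p$. For $i\ne j$, we obtain
$$\|x_{t_i}-x_{t_j}\|\ge2\delta|i-j|^{1/p}-\delta\ge\delta|i-j|^{1/p}.$$

(iii) Let $M=\max_k|\mathcal T_k|$. By (i), each class has optimal potentials with values in $[0,M]$. Together they define potentials for $(\mu,\nu)$. The slack is nonnegative within each class, and is at least $\mathsf c-M>0$ across classes.

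The dual value of these potentials equals the cost of the mixture of the classwise optimal plans, so they are optimal. Every optimal plan is concentrated where their slack vanishes, and hence preserves labels. ∎

### Proof of Lemma 2

The first and last points are at distance at least $(n-1)^{1/p}$, which settles $p<d$. The points are $1$-separated, so a volume comparison settles $p>d$.

Now let $p=d$. Let $N(m)$ be the largest length of a $1$-spread sequence in a closed cube of side $2^m$, and put
$$\rho_m=2^{-md}N(m),\qquad m\ge0.$$
A subsequence of a spread sequence is spread after reindexing. Subdividing a cube therefore shows that $\rho_m$ is nonincreasing. Also, $\rho_0\le C$.

**Claim.** *If $0\le J\le m$ and $\rho_{m-J}\le2\rho_m$, then $J+1\le C\rho_m^{-1/d}$.*

The idea is that each of these scales forces gaps between the points that occupy a fraction of order $\rho_m^{1/d}$ of the cube. The gaps belonging to different scales are essentially disjoint.

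Write $\rho=\rho_m$, and let $E$ be a spread sequence of length $N(m)$ in a cube $Q_0$ of side $2^m$. Partition $Q_0$ into dyadic *cells* of side $a=2^{m-J}\ge1$. By hypothesis, each cell contains at most $2\rho a^d$ points of $E$. Define
$$D(z)=a+\operatorname{dist}(z,E),\qquad f_\ell(z)=\Big(\frac{D(z)}\ell\Big)^{d-1}\mathbf 1_{\{D(z)\le\ell\}}.$$
The function $D$ is $1$-Lipschitz.

For $0\le j\le J$, put $r=2^ja$ and $\ell=\ell_j=\rho^{1/d}r$. Call $j$ *admissible* if $\ell_j\ge C_1a$, where $C_1$ is a sufficiently large constant depending only on $d$. In Steps 1–3 we fix an admissible $j$.

*Step 1: many cubes contain two large groups with distant indices.* Call a dyadic cube of side $r$ *heavy* if it contains at least $\rho r^d/2=\ell^d/2$ points. Heavy cubes contain at least half of $E$, and each contains at most $2\rho r^d$ points. They therefore cover at least a quarter of the volume of $Q_0$.

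Let $Q$ be heavy, with $q\ge\ell^d/2\ge4$ points. Let $A$ and $B$ consist of its first and last $\lceil q/4\rceil$ points in the order of the sequence. Each group has at least $\ell^d/8$ points. An index in $A$ and an index in $B$ differ by at least $q/2-1\ge\ell^d/8$.

Let $A^*,B^*\subset Q$ be the unions of the cells containing points of $A$ and $B$, respectively. The bound on the number of points per cell gives
$$|A^*|,\ |B^*|\ \ge\ a^d\,\frac{\ell^d/8}{2\rho a^d}=\frac{r^d}{16}.\tag{2}$$

*Step 2: every segment between the groups crosses gaps.* For $z\in A^*$ and $z'\in B^*$, we show that the arclength integral satisfies
$$\int_{[z,z']}f_\ell\ \ge\ c\ell.\tag{3}$$
At both endpoints, $D\le(1+\sqrt d)a\le\ell/2$. If $D>\ell$ somewhere on the segment, then $D\in[\ell/2,\ell]$ on a portion of length at least $\ell/2$. This gives (3).

Suppose instead that $D\le\ell$ on the whole segment. Start at $w_0=z$ and move toward $z'$, taking a step of length $D(w_k)/2$ from $w_k$. Shorten the last step so that it ends at $w_M=z'$, where $M\ge1$.

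Choose $e_0\in A$ in the cell of $z$, and $e_M\in B$ in the cell of $z'$. For $0<k<M$, let $e_k$ be a point of $E$ nearest to $w_k$. Then $\|e_k-w_k\|\le\sqrt d\,D(w_k)$ for every $k$. Since $D(w_{k+1})\le\frac32D(w_k)$, it follows that
$$\|e_{k+1}-e_k\|\le3\sqrt d\,D(w_k).$$
The indices of $e_k$ and $e_{k+1}$ in $E$ differ by at most $\|e_{k+1}-e_k\|^d$. Summing these differences yields
$$\frac{\ell^d}8\le C\sum_{k=0}^{M-1}D(w_k)^d.$$

Along step $k$ we have $D\ge D(w_k)/2$. For a full step, $D(w_k)^d$ is therefore at most $2^d$ times the integral of $D^{d-1}$ over that step. For the last step, $D(w_{M-1})\le2D(z')\le Ca$. Hence
$$\frac{\ell^d}8\le C\int_{[z,z']}D^{d-1}+Ca^d.$$
These constants do not depend on $C_1$. For large $C_1$, the last term is at most $\ell^d/16$. Dividing by $\ell^{d-1}$ proves (3).

*Step 3: averaging over segments.* Every nonnegative Borel function $f$ satisfies
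$$\int_Q\int_Q\Big(\int_{[z,z']}f\Big)\,dz\,dz'\le2^d\sqrt d\;r^{d+1}\int_Qf.\tag{4}$$
To see this, parametrize the segment by $(1-u)z+uz'$ and use $\|z-z'\|\le\sqrt d\,r$. Integrate first in $z'$ when $u\ge1/2$, and first in $z$ otherwise. The change of variables costs a factor of at most $2^d$.

Combining (2), (3) and (4) gives
$$\int_Qf_\ell\ge c\,\ell\,r^{d-1}=c\rho^{1/d}|Q|.$$
Summing over the heavy cubes, we obtain
$$\int_{Q_0}f_{\ell_j}\ge c\rho^{1/d}|Q_0|\qquad\text{for every admissible }j.\tag{5}$$

*Step 4: summing over scales.* Since $\ell_{j+1}=2\ell_j$ and $d\ge2$, we have $\sum_jf_{\ell_j}\le2$ pointwise. By (5), at most $C\rho^{-1/d}$ indices are admissible. Every other index satisfies $j+1\le2^j<C_1\rho^{-1/d}$, so there are at most $C_1\rho^{-1/d}$ of those. This proves the claim.

To finish, fix $m$ and partition $\{0,\dots,m\}$ into the sets
$$I_k=\{j\le m:\ 2^k\rho_m\le\rho_j<2^{k+1}\rho_m\},\qquad k\ge0.$$
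By monotonicity, each $I_k$ is an interval. Applying the claim to its endpoints gives $\#I_k\le C(2^k\rho_m)^{-1/d}$. Summing over $k$ yields $m+1\le C\rho_m^{-1/d}$, that is,
$$N(m)\le C\,\frac{2^{md}}{(m+1)^d}.$$

If a spread sequence of length $n$ has diameter at most $L$, where $L\ge1$, choose $m$ with $L\le2^m<2L$. Then $n^{1/d}(m+1)\le CL$. Both assertions follow, because $\log L\le m+1$ and $\log n\le C(m+1)$. ∎

### Proof of Lemma 3

For $p=1$, take a straight path of length $\lfloor H\rfloor+1$ along the last coordinate axis, and let $\tau$ be that coordinate. Assume from now on that $p>1$.

*Step 1: a Hilbert path.* For $m\ge1$, the grid $\{0,\dots,2^m-1\}^d$ has a Hamiltonian path between any two corners that differ in one coordinate, such that each dyadic subcube is visited during one interval of time. We recall the induction.

For $m=1$, use the reflected Gray code and a symmetry of the cube. The Gray code flips coordinates in an order of the form $1,i_1,1,i_2,\dots,1$, with each $i_k\ne1$.

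For $m>1$, visit the $2^d$ half-size subcubes in Gray-code order. Label each corner of a subcube by the set of coordinates in which it is next to the center of the full cube. Start at the corner $\emptyset$ of the first subcube. Leave the successive subcubes at the corners
$$\{1\},\ \{1,i_1\},\ \{1\},\ \{1,i_2\},\ \dots,\ \{1\},$$
and end at the corner $\emptyset$ of the last one. Each exit label contains the coordinate about to be flipped, so the exit is a grid neighbor of the corner with the same label in the next subcube. Consecutive labels differ in one coordinate, so the induction hypothesis applies inside each subcube.

Let $m$ be the least integer with $2^{md}-1>3H$. Take such a path $v_0,\dots,v_{2^{md}-1}$ from the origin to $(0,\dots,0,2^m-1)$.

*Step 2: stretching the grid.* Put $w_j=\lceil2^{jd/p}\rceil$. Define $F(0)=0$, and set
$$F(k)-F(k-1)=w_j\quad\text{when $2^{j-1}$ is the largest power of $2$ dividing $k$.}$$
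Apply $F$ to every coordinate. The stretched grid has side length
$$\sum_{j=1}^m2^{m-j}w_j\le2^{m+1}\sum_{j=1}^m2^{j(d/p-1)}\le C\Lambda(H).$$

Suppose that the smallest dyadic cube containing $v_i\ne v_{i'}$ has side $2^j$. Then $|i-i'|<2^{jd}$. In some coordinate, the stretched points are separated by an interval of length $w_j$. Therefore
$$|i-i'|\le\|F(v_i)-F(v_{i'})\|^p.\tag{6}$$

Subdivide every stretched edge into unit steps. This gives a self-avoiding path $z_0,\dots,z_n$ in the required half-space, with both endpoints on its boundary.

An edge crossing an interval of level $j$ joins two different dyadic cubes of side $2^{j-1}$. The path has fewer than $2^{(m-j+1)d}$ such edges. Since $p>1$,
$$n\le\sum_{j=1}^m2^{(m-j+1)d}w_j\le C2^{md}\le CH.$$

*Step 3: the function $\tau$.* Set $\tau(F(v_i))=i/3$ and interpolate linearly along the edges. Then $\tau(z_n)-\tau(z_0)>H$.

The distance between two edges of a product grid is attained at a pair of their endpoints, as one checks coordinate by coordinate. For distinct points $z,z'$ of the path, (6) therefore gives
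$$3|\tau(z)-\tau(z')|\le2+\|z-z'\|^p\le3\|z-z'\|^p,$$
where the last inequality uses $\|z-z'\|\ge1$. ∎

### Proof of Theorem 1

(a) Suppose that some optimal plan fails to preserve labels. By Lemma 1(iii), $|\mathcal T_k|\ge\gamma^p$ for some class $k$. By Lemma 1(ii), $\operatorname{supp}\mu_k$ contains a $\delta$-spread sequence of length $n\ge(\gamma/2\delta)^p>1$. Lemma 2 and $\gamma\ge3\delta$ give
$$R\ge c\,\delta\Lambda(n)\ge c'R_*(\gamma,\delta),$$
with $c'>0$ depending only on $p$ and $d$. This proves (a) with any constant smaller than $c'$.

(b) Apply Lemma 3 with $H=(\gamma/\delta)^p$. Let $\mu_1$ be uniform on $\delta z_0,\dots,\delta z_{n-1}$, and let $\nu_1$ be uniform on $\delta z_1,\dots,\delta z_n$. Let $\sigma$ be the reflection in the hyperplane $\{x^{(1)}=-\gamma/2\}$, and put
$$\mu_2=\sigma_\#\nu_1,\qquad\nu_2=\sigma_\#\mu_1,\qquad\pi_1=\pi_2=\tfrac12.$$
The gap is $\gamma$ and the shift is at most $\delta$. The class diameters are at most $C\delta\Lambda(H)\le CR_*(\gamma,\delta)$.

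Testing against $\tau$ shows that every coupling of $\mu_1$ and $\nu_1$ costs at least
$$\frac{\delta^p}n\big(\tau(z_n)-\tau(z_0)\big)>\frac{\gamma^p}n.$$
By symmetry, the same holds for the second class. Thus every label-preserving plan costs more than $\gamma^p/n$.

Now send $\delta z_0$ to $\sigma(\delta z_0)$, send $\sigma(\delta z_n)$ to $\delta z_n$, and leave all other points fixed. This plan costs exactly $\gamma^p/n$. Hence no optimal plan preserves labels.

By Birkhoff's theorem, every optimal plan is a mixture of optimal permutations of the $2n$ points. Each of these mislabels at least two points. The error is therefore at least $1/n\ge c(\delta/\gamma)^p$. ∎

### Proof of Theorem 2

(a) The argument uses only $0\le\mathsf c(x,y)\le\|x-y\|^p$. Fix a class $k$ and optimal potentials $\varphi,\psi$ for it. Then $\mathcal T_k\subset\bigcup_i\mathcal T_{ki}$, where $i$ ranges over the components of positive weight and
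$$\mathcal T_{ki}=\{t:\ \mu_{ki}(\varphi\le t)>\nu_{ki}(\psi\le t)\}.$$

Fix $i$. Write $\alpha=\mu_{ki}$ and $\beta=\nu_{ki}$, and let $\lambda$ be the uniform measure on the associated convex body $\Omega$. Put
$$\eta=\delta/R_{ki},\qquad G(u)=\big((1-\eta)u^{1/d}+\eta\big)^d.$$

We claim that every $\sigma$-compact set $A$ with $\alpha(A)>0$ satisfies
$$\beta(A^{3\delta})\ge G(\alpha(A)).\tag{7}$$
Indeed, $E=A^\delta\cap\Omega$ has $\lambda(E)\ge\alpha(A)$. The set $E'=(1-\eta)E+\eta\Omega$ lies in $\Omega\cap A^{2\delta}$. By the Brunn–Minkowski inequality, $\lambda(E')\ge G(\lambda(E))$. Finally, $\beta((E')^\delta)\ge\lambda(E')$. The same argument proves (7) with $\alpha$ and $\beta$ exchanged.

Let $q=\lceil\eta^{-1}\log(2d)\rceil$. The $q$-fold iterate of $G$ satisfies
$$G^{\circ q}(0)=\big(1-(1-\eta)^q\big)^d>\Big(1-\frac1{2d}\Big)^d\ge\frac12.\tag{8}$$

Put $h=(3\delta)^p$, and choose $t_1<\dots<t_n$ in $\mathcal T_{ki}$ by (P). Write
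$$a_j=\alpha(\varphi\le t_j),\qquad b_j=\beta(\psi\le t_j),$$
so that $0\le b_j<a_j\le1$.

By feasibility, $\psi\le t_{j+1}$ on $\{\varphi\le t_j\}^{3\delta}$, and $\varphi>t_j$ on $\{\psi>t_{j+1}\}^{3\delta}$, wherever these functions are defined. The two forms of (7) give
$$b_{j+1}\ge G(a_j)\ge G(b_j),\qquad1-b_j>1-a_j\ge G(1-b_{j+1}).$$
If $n\ge2q+1$, iterating these inequalities and using (8) gives $b_{q+1}>1/2>b_{n-q}$. This contradicts the monotonicity of $(b_j)$. Hence $n\le2q$, and
$$|\mathcal T_{ki}|\le2qh\le4\cdot3^p\,\delta^{p-1}R_{ki}\log(2d).$$
Sum over $i$ and apply Lemma 1(iii).

(b) Let $S\subset\mathbb R^{d-1}$ be a cube of diameter $\min\{\gamma,R/2\}$, and let $S'$ be its translate by a vector of length $2\gamma$. Put $I=[0,R/2]$ and $I'=I+\delta$. The hypotheses imply $\delta<R/2$. Take equal class weights, and let $\mu_1,\nu_1,\mu_2,\nu_2$ be uniform on
$$I\times S,\qquad I'\times S,\qquad I'\times S',\qquad I\times S',$$
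respectively. The assumptions of the theorem hold with one convex body per class.

The mean of each class moves by $\delta$. By Jensen's inequality, every label-preserving plan costs at least $\delta^p$.

Another plan translates $[0,\delta]\times S$ to $[0,\delta]\times S'$, translates $[R/2,R/2+\delta]\times S'$ to $[R/2,R/2+\delta]\times S$, and leaves the remaining mass fixed. Its cost is $(2\delta/R)(2\gamma)^p<\delta^p$. ∎

### Proof of Corollary 1

The map $\nabla\Phi$ is a homeomorphism of $\mathbb R^d$. Define
$$\mathsf c(x,y)=b^{-1}\big(\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\big).$$
The difference $\|x-\nabla\Phi(y)\|^2-2b\,\mathsf c(x,y)$ is a function of $x$ plus a function of $y$. Quadratic optimal plans from $\mu$ to $(\nabla\Phi)_\#\nu$ therefore correspond to $\mathsf c$-optimal plans from $\mu$ to $\nu$.

We have $0\le\mathsf c\le\|x-y\|^2$, and $\mathsf c\ge\gamma^2/\kappa$ across classes. The proofs of Theorems 1(a) and 2(a) use no other properties of the cost. ∎

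### Proof of Theorem 3

Let $\varphi,\psi$ be the given potentials. Let $\varphi',\psi'$ be optimal potentials for the laws of $X'$ and $Y'$, with slack $s'$. Let $\alpha$ and $\beta$ be the laws of $(X,X')$ and $(Y,Y')$. For $\xi=(x,x')\in\operatorname{supp}\alpha$ and $\zeta=(y,y')\in\operatorname{supp}\beta$, put
$$a(\xi)=\varphi(x)-\varphi'(x'),\qquad b(\zeta)=\psi(y)-\psi'(y').$$
The costs $\|x-y\|^2$ and $\|x'-y'\|^2$ differ by at most $\varepsilon:=8R\delta$. Hence, for all such $\xi$ and $\zeta$,
$$\big|s(x,y)-s'(x',y')-\big(a(\xi)-b(\zeta)\big)\big|\le\varepsilon.\tag{9}$$

We use two couplings of $\alpha$ and $\beta$.

- The coupling $P$ is obtained by gluing $\alpha$ and $\beta$ to an optimal plan for $(\mu,\nu)$. Under $P$ we have $s=0$, and so $a-b\le\varepsilon$.
- The coupling $P'$ is the law of the given random points. Under $P'$ we have $s'=0$, and so $a-b\ge s-\varepsilon\ge-\varepsilon$.

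Define the bounded Borel set
$$\mathcal U=\{t:\ P'(b\le t<a)>0\}.$$
By Fubini's theorem, $[b,a)\setminus\mathcal U$ has length zero $P'$-almost surely. Therefore
$$s(X,Y)\le|\mathcal U|+\varepsilon\quad\text{almost surely.}\tag{10}$$

We next show that for each $t\in\mathcal U$, the event
$$W_t=\{|a-t|\le\varepsilon,\ |b-t|\le\varepsilon\}$$
has positive probability under $P$ or under $P'$. Suppose that it has neither.

Under $P$, the event $\{b\le t<a\}$ is almost surely contained in $W_t$, so it is null. This gives $\beta(b\le t)\le\alpha(a\le t)$. Under $P'$, the event $\{a\le t<b\}$ is null for the same reason. Thus
$$P'(b\le t<a)=\beta(b\le t)-\alpha(a\le t)\le0,$$
which contradicts $t\in\mathcal U$.

For each $t\in\mathcal U$, we can therefore choose $\xi_t=(x_t,x_t')$ and $\zeta_t=(y_t,y_t')$ with $(\xi_t,\zeta_t)\in W_t$, such that $s$ or $s'$ vanishes at this pair. By (9),
$$s(x_t,y_t)\le3\varepsilon.\tag{11}$$

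(a) Put $z_t=(x_t+y_t)/2\in B_R$. For $t,u\in\mathcal U$, expanding the squares gives
$$s(x_t,y_u)+s(x_u,y_t)=s(x_t,y_t)+s(x_u,y_u)+2\langle x_t-x_u,\,y_t-y_u\rangle.$$
The inner product is at most $\|z_t-z_u\|^2$. By (11) and $s\ge0$,
$$s(x_t,y_u)\le6\varepsilon+2\|z_t-z_u\|^2.$$
Now apply (9) to $(\xi_t,\zeta_u)$ and use $s'\ge0$:
$$t-u\le a(\xi_t)-b(\zeta_u)+2\varepsilon\le s(x_t,y_u)+3\varepsilon\le2\|z_t-z_u\|^2+9\varepsilon.$$

Applying (P) with $h=11\varepsilon$ yields $n\ge|\mathcal U|/(11\varepsilon)$ points of $B_R$ with
$$\|z_{t_i}-z_{t_j}\|^2\ge\varepsilon|i-j|.$$
Rescale them by $\varepsilon^{-1/2}$, and use Lemma 2 with $p=d=2$ and $L=2+2R/\sqrt\varepsilon$. Since $R\ge2\delta$, this gives
$$n+1\le\frac{CR/\delta}{\log^2(R/\delta)}.$$
By (10),
$$s(X,Y)\le11\varepsilon(n+1)\le\frac{CR^2}{\log^2(R/\delta)}.$$

(b) Here $a$ takes at most $K$ values, and every $t\in\mathcal U$ is within $\varepsilon$ of one of them. Thus $|\mathcal U|\le2K\varepsilon$, and (10) gives the assertion.

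(c) For a sufficiently small constant $c$, take $\gamma=cR/\log(R/\delta)$ if $d=2$, and $\gamma=cR$ if $d\ge3$. When $R/\delta$ is large, $\gamma\ge3\delta$, and the example $(\mu,\nu)$ from the proof of Theorem 1(b), with $p=2$, fits in a ball of radius $R$.

Use $(\mu,\mu)$ as the unperturbed problem. The zero potentials are optimal. The two classes lie in half-spaces at distance $\gamma$, so every point has OT score at least $\gamma^2$ for its own label.

Moving each target point one step along its chain is a $\delta$-perturbation that turns the target into $\nu$. By the proof of Theorem 1(b), every optimal plan from $\mu$ to $\nu$ changes some label. ∎
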